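\documentclass[a4paper]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{algorithm}{Algorithm}[section]

\title{Powers and exponentials of semi-infinite quasi-Toeplitz matrices in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a semi-infinite block tridiagonal matrix with $m\times m$ rational blocks, which is block Toeplitz except for its first diagonal block. Every banded quasi-Toeplitz matrix with a finitely supported correction has this structure. Assume that the entries of $\exp(sA)$, $0\le s\le t$, are bounded by a given number $M$. We prove that any block $(i,j)$ of $\exp(tA)$ can be computed within absolute error $\epsilon$ by a deterministic algorithm whose bit cost is polynomial in $m$, in the length of the data, and in the \emph{logarithms} of $t$, $i$, $j$, $M$ and $1/\epsilon$. The analogous result holds for $A^k$. Nothing is assumed about symmetry, sectoriality or the numerical rank of the correction. In particular, the transient probabilities of a quasi-birth-and-death process can be approximated in polynomial time, with time and levels written in binary.

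A second boundary changes the complexity. For a matrix with $N$ block rows, whose two semi-infinite extensions satisfy the same bound on their powers, an entry of the $k$th power costs $(2m)^{O(\lceil k/N\rceil)}$ times a polynomial. When $m$ and $k/N$ are unbounded this problem is \#P-hard, even for stochastic matrices.
\end{abstract}

\section{The problem and its motivation}
Let $A_{-1},A_0,A_1,B$ be complex $m\times m$ matrices. Associate with them the symbol $a(z)=A_{-1}z^{-1}+A_0+A_1z$ and the semi-infinite matrix
\begin{equation}\label{eq:A}
A=\begin{bmatrix}B&A_1\\ A_{-1}&A_0&A_1\\ &\ddots&\ddots&\ddots\end{bmatrix}
=T(a)+\operatorname{diag}(E,0,0,\ldots),\qquad E=B-A_0,
\end{equation}
where $T(a)$ is block Toeplitz. Any banded Toeplitz or block Toeplitz matrix which is changed in finitely many entries takes this form, once it is partitioned into large enough blocks. Such quasi-Toeplitz (QT) matrices describe quasi-birth-and-death (QBD) processes \cite{LR}, difference schemes on a half-line, and waves in semi-infinite periodic chains.

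We ask how much it costs to compute the entries of $\exp(tA)$ and of $A^k$ when $t$, $k$ and the indices are large.

For scalar symbols, Bini and Meini \cite{BM} proved that $\exp(tA)=T(e^{ta})+F_t$ with a summable correction $F_t$. Their algorithm stores the coefficients of $e^{ta}$ and a low-rank factorization of $F_t$. This approach has grown into a matrix arithmetic \cite{BMM,BMR}. Its cost is governed by the numerical bandwidth of $e^{ta}$ and by the size and the numerical rank of $F_t$, and the growth of such ranks is left in \cite{BM} as an open issue.

These quantities need not be small. If $a(z)=\ii(z+z^{-1})$ and $E=0$, then
\[
\exp(tA)_{ij}=c_{j-i}-c_{i+j},\qquad c_n=\ii^n\mathrm J_n(2t),
\]
and the Bessel coefficients $c_n$ start to decay only near $|n|=2t$. Storing them has a cost proportional to $t$, which is exponential in the number of digits of $t$. Finite sections and uniformization also have a cost which grows like a power of $t$. Methods based on rational approximation \cite{KL,LPS} need a number of terms independent of $t$ when the matrix is sectorial. This excludes both wave propagation and Markov chains with drift, and \cite[Example 3.12]{KL} shows how the numerical displacement rank can grow in the former case.

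It is thus natural to ask whether the QT structure alone, without any low-rank property, makes the exponential easy to compute.

\subsection{New results}
We show that it does, provided that the entries stay within a known bound. Let the blocks in \eqref{eq:A} be rational, and let $M$ bound the entries of $\exp(sA)$ for $0\le s\le t$. Theorem \ref{th:main} gives any block $(i,j)$ of $\exp(tA)$, of its Toeplitz part and of its correction, within absolute error $\epsilon$. The number of bit operations is polynomial in
\[
m,\quad \log t,\quad \log i,\quad \log j,\quad \log M,\quad \log(1/\epsilon),
\]
and in the length of the data. The polynomial is the same for all matrices \eqref{eq:A}. The corresponding statement holds for $A^k$.

A dependence on $\log M$ cannot be avoided, since the output may have that many digits. One can take $M=1$ for Markov generators and for dissipative matrices, including skew-Hermitian ones. For a scalar banded Toeplitz matrix, no bound is needed if the error is measured relative to $\|\exp(tT(a))\|$ (Corollary \ref{cor:toep}). For a QBD process we can also compute the distribution function of the level at time $t$, and sample the state approximately, in polynomial time (Corollary \ref{cor:qbd}).

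The algorithm replaces the low-rank factorization by another finite representation. Outside a tiny subset of a circle, every block of the resolvent is approximated by a short sum of terms $P(y)e^{Q(y)}$, where $P$ and $Q$ are piecewise polynomial in the parameter $y$ of the circle (Theorem \ref{th:rep}). The large numbers $i,j,k$ enter only through the coefficients of $Q$, and the cost of integrating $Pe^Q$ depends only on the logarithm of those coefficients.

The result does not extend to two boundaries. For a finite QT matrix with $N$ block rows, and under the same bound for its two semi-infinite extensions, we compute an entry of the $k$th power at $(2m)^{O(\lceil k/N\rceil)}$ times a polynomial cost (Theorem \ref{th:fin}). With $m$ and $k/N$ unbounded the problem is \#P-hard (Theorem \ref{th:hard}). Thus, when sizes are written in binary, the semi-infinite problem is easier than the finite one, unless every problem in \#P can be solved in polynomial time.

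The closest earlier results that we know are the following.
\begin{itemize}
\item The numerical unified transform method \cite{DTY} evaluates solutions of particular half-line problems at arbitrary points of space and time by oscillatory contour integrals. Transform inversion \cite{AW} plays a similar role for queues. These works do not give a complexity bound uniform over all equations.
\item For fixed $A,i,j$, the generating function of $(A^k)_{ij}$ is algebraic, so the methods for holonomic sequences of \cite{vdH} apply. However, its degree can be exponential in the bandwidth \cite{BMe}, and its equation depends on $i$ and $j$.
\item Polynomial-time algorithms are known for the termination probabilities of QBD processes \cite{EWY,SEY}. These concern an infinite time horizon.
\end{itemize}
To our knowledge, no polynomial bound was known for the transient problem, even for scalar banded symbols.

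Several of our ingredients are classical. The expression of the resolvent through the roots of a characteristic equation underlies the kernel method \cite{BF} and normal mode analysis \cite{CF}. Integration by parts, with separate treatment of stationary points, is a standard tool for oscillatory integrals \cite{GHH,IN}. Piecewise polynomial approximation is used to lower bit complexity in \cite{Mo}. What we add is a uniform polynomial bound for the whole computation. It holds also when roots coalesce or eigenvalues approach the contour, and it never involves the exponentially large algebraic degree.

Section 2 fixes the model of computation and treats oscillatory integrals. Section 3 contains the representation of the resolvent, and Section 4 the algorithm and its consequences. Finite matrices are the subject of Section 5. Section 6 discusses limitations and open problems.

\section{Preliminaries}
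We write $\|\cdot\|$ for the spectral norm and for the operator norm on $\ell^2$. Subscripts of block matrices refer to blocks. By a rational number we mean an element of $\mathbb Q(\ii)$. It has \emph{size} at most $L$ if its real and imaginary parts are quotients of integers of modulus at most $2^L$. A polynomial has size at most $L$ if its degree and the sizes of its coefficients are at most $L$.

A single integer $L\ge2$, given with the input, will bound all the parameters. \emph{Polynomial time} means $L^{O(1)}$ bit operations, and a number is \emph{moderate} if its modulus is at most $2^{L^{O(1)}}$. All implied constants are absolute and effective, so the algorithms may use such bounds. Every statement may be applied with $L^{O(1)}$ in place of $L$. A nonzero rational number of polynomial size has a moderate reciprocal.

We use three standard facts. For data of size at most $L$, one can compute in polynomial time:
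\begin{itemize}
\item resultants, and determinants and adjugates of polynomial matrices of order at most $L$, exactly \cite{GG};
\item all complex roots of a polynomial, within $2^{-L}$ \cite{Pan};
\item $\log w$ for $w\ne0$, and $e^w$ for $\re w\le L$, within $2^{-L}$ \cite{BZ}.
\end{itemize}

A \emph{dyadic interval} is an interval $J=[\nu2^{-h},(\nu+1)2^{-h}]\subset[0,1]$ with integers $\nu,h$. We denote its length by $|J|$ and its center by $c$. The closed complex disc with center $c$ and radius $|J|$ is denoted by $D_J$.

\begin{lemma}\label{lem:sub}
Let $p\not\equiv0$ be a polynomial of size at most $L$, and let $J_0$ be a dyadic interval with $|J_0|\ge2^{-L}$. In polynomial time one can find non-overlapping dyadic intervals $J\subset J_0$, with $2^{-O(L)}\le|J|\le1/4$, which cover $J_0$ except for a set of measure at most $2^{-L}|J_0|$ and satisfy
\begin{equation}\label{eq:flat}
p(c)\ne0,\qquad |p(y)-p(c)|\le\tfrac12|p(c)|\quad\hbox{for } y\in D_J.
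\end{equation}
\end{lemma}

\begin{proof}
Let $d=\deg p$ and write $p(c+\xi)=\sum_n b_n\xi^n$. Accept $J$ if $b_0\ne0$ and $|b_n||J|^n\le3^{-n}|b_0|$ for all $n\ge1$. This test can be performed exactly, and it implies \eqref{eq:flat}.

If all zeros of $p$ are at distance at least $3d|J|$ from $c$, then
$|b_n|\le\binom dn(3d|J|)^{-n}|b_0|$, and $J$ is accepted. Hence at most $d(6d+1)\le7d^2$ dyadic intervals of any given length are rejected.

Cut $J_0$ into four equal parts and keep bisecting the rejected intervals. Stop at the length $2^{-h}|J_0|$, where $h\ge2$ is the least integer with $7d^22^{-h}\le2^{-L}$, and discard the intervals which are still rejected. Only $O(1+d^2L)$ intervals are tested.
\end{proof}

In the next lemma the coefficients of $Q$ may be as large as $2^L$, so the integrand may oscillate exponentially many times.

\begin{lemma}\label{lem:osc}
Let $P,Q$ be polynomials of size at most $L$, let $J_0$ be a dyadic interval with $|J_0|\ge2^{-L}$, and assume that $\re Q\le0$ on $J_0$. Then $\int_{J_0}Pe^Q\,dy$ can be computed within $2^{-L}$ in polynomial time.
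\end{lemma}

\begin{proof}
We may assume that $Q$ is not constant. Let $1\le\kappa\le2^{O(L)}$ bound $|P|$ on $|y|\le2$, and set $s=L+2+\lceil\log_2\kappa\rceil$. Apply Lemma \ref{lem:sub} to $Q'$, omitting a set of measure at most $2^{-s}$. This set contributes at most $\kappa2^{-s}$ to the integral. For a retained interval $J$, put $\beta=|Q'(c)||J|$.

If $\beta\le8s$, then $|Q-Q(c)|\le6s$ on $J$. Replace $\exp(Q-Q(c))$ by the Taylor polynomial of degree $40s$ of the exponential, evaluated at $Q-Q(c)$. This changes the integral over $J$ by at most $\kappa2^{-s}|J|$. What remains is $e^{Q(c)}$ times the integral of a polynomial.

If $\beta>8s$, define $P_0=P$ and $P_{n+1}=-(P_n/Q')'$. Integration by parts gives
\[
\int_JPe^Q\,dy=\sum_{n=0}^{s-1}\Big[\frac{P_n}{Q'}e^Q\Big]_{\partial J}+\int_JP_se^Q\,dy .
\]
Let $\mu_n$ be the maximum of $|P_n|$ on the disc $|y-c|\le(1-\frac n{2s})|J|$. Since $|Q'|\ge|Q'(c)|/2$ on $D_J$, Cauchy's estimate yields
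\[
\mu_{n+1}\le\frac{2s}{|J|}\,\frac2{|Q'(c)|}\,\mu_n\le\frac12\mu_n,\qquad 0\le n<s.
\]
So the last integral is at most $\kappa2^{-s}|J|$ in modulus. Moreover $P_n=H_n/(Q')^{2n}$, where $H_0=P$ and $H_{n+1}=(2n+1)H_nQ''-H_n'Q'$. These polynomials have polynomial size for $n\le s$.

Altogether, up to an error $2\kappa2^{-s}\le2^{-L-1}$, the integral is a combination of polynomially many values of $e^Q$ at rational points of $J_0$. The coefficients are rational and are computed in polynomial time. It remains to evaluate this combination within $2^{-L-1}$.
\end{proof}

We call \emph{wave sum} on $J$ a finite sum $\sum_\nu P_\nu(y)e^{Q_\nu(y)}$, where the $P_\nu$ are matrix polynomials and the $Q_\nu$ are scalar polynomials with $\re Q_\nu\le0$ on $J$. Products of wave sums are wave sums, and Lemma \ref{lem:osc} integrates them term by term.

\section{The resolvent of a semi-infinite QT matrix}
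In this section $A$ is as in \eqref{eq:A}, and we assume that $R(\lambda)=(\lambda I-A)^{-1}$ exists and satisfies
\begin{equation}\label{eq:H}
\|R(\lambda)\|\le2^L\quad\hbox{for }|\lambda|\ge1.
\end{equation}
Fix $|\lambda|\ge1$ and $|z|=1$. Apply $\lambda I-A$ to the vector whose blocks are $z^hu/\sqrt n$ for $2\le h\le n+1$ and zero otherwise. Letting $n\to\infty$ shows that $\|(\lambda I-a(z))u\|\ge2^{-L}\|u\|$. Thus
\begin{equation}\label{eq:symb}
\|(\lambda I-a(z))^{-1}\|\le2^L\quad\hbox{for }|\lambda|\ge1,\ |z|=1,
\end{equation}
and we may expand $(\lambda I-a(z))^{-1}=\sum_{n\in\mathbb Z}g_n(\lambda)z^n$. If $\mathcal L$ is the bi-infinite block Toeplitz matrix with symbol $a$, then $(\lambda I-\mathcal L)^{-1}=(g_{j-i})_{i,j\in\mathbb Z}$.

The whole resolvent of $A$ is determined by the $g_n$ and by the single block $X=R_{11}$. This block, in turn, solves a well-conditioned linear system.

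\begin{lemma}\label{lem:id}
Set $R_{ij}=0$ if $i\le0$ or $j\le0$. For $|\lambda|\ge1$ we have
\begin{align}
R_{ij}&=g_{j-i}+(g_{1-i}E-g_{-i}A_1)R_{1j},&& i\in\mathbb Z,\ j\ge1,\label{eq:col}\\
R_{1j}&=(I+XE)g_{j-1}-XA_{-1}g_j,&& j\in\mathbb Z.\label{eq:row}
\end{align}
Moreover, the matrices
\[
K=\begin{bmatrix}I-g_0E+g_{-1}A_1\\ g_0A_1-g_1E\end{bmatrix},\qquad
H=\begin{bmatrix}g_0\\ g_1\end{bmatrix}
\]
satisfy
\begin{equation}\label{eq:KX}
KX=H,\qquad \begin{bmatrix}I+XE&-XA_{-1}\end{bmatrix}K=I.
\end{equation}
\end{lemma}

\begin{proof}
Let $e_n$ be the $n$th block column of the identity. The $j$th block column $x$ of $R$, extended by zero, satisfies
\[
(\lambda I-\mathcal L)x=e_j+e_1Ex_1-e_0A_1x_1,
\]
which gives \eqref{eq:col}. The first block row $w$ of $R$, extended by zero, satisfies
\[
w(\lambda I-\mathcal L)=(I+XE)e_1^T-XA_{-1}e_0^T,
\]
which gives \eqref{eq:row}. The equation $KX=H$ is \eqref{eq:col} for $j=1$ and $i=1,0$. Finally, by \eqref{eq:row} for $j=1$ and $j=0$, the last product in \eqref{eq:KX} equals $I+XE-R_{11}E+R_{10}A_1=I$.
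\end{proof}

We parametrize the four quarters of the unit circle by
\[
\lambda_q(y)=\ii^q\,\frac{1+\ii y}{1-\ii y}=\ii^qe^{2\ii\arctan y},\qquad 0\le y\le1,\quad q=0,1,2,3.
\]
The next theorem describes all the blocks of the resolvent by means of $L^{O(1)}$ bits.

\begin{theorem}\label{th:rep}
Let $m\le L$, let the entries of $A$ be rational of size at most $L$, and assume \eqref{eq:H}. For each $q$ one can compute in polynomial time non-overlapping dyadic intervals, of length at most $1/4$, which cover $[0,1]$ except for a set of measure at most $2^{-L}$. For each such interval $J$ one can also compute scalar polynomials $\phi_\alpha,\psi_\beta$, with negative real part on $J$, and $m\times m$ matrix polynomials $U_\alpha,V_\beta,W_{\alpha\beta}$, $1\le\alpha,\beta\le m$, such that
\begin{equation}\label{eq:rep}
\Big\|R_{ij}(\lambda_q(y))-G_{j-i}(y)-\sum_{\alpha,\beta=1}^mW_{\alpha\beta}(y)\,e^{(i-1)\phi_\alpha(y)+(j-1)\psi_\beta(y)}\Big\|\le2^{-L}
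\end{equation}
for all $y\in J$ and all $i,j\ge1$. Here $G_{-n}=\sum_\alpha U_\alpha e^{n\phi_\alpha}$ for $n\ge0$, and $G_n=\sum_\beta V_\beta e^{n\psi_\beta}$ for $n>0$.
\end{theorem}

\begin{proof}
Define
\[
\Pi(\lambda,z)=z(\lambda I-a(z)),\qquad \Delta(\lambda,z)=\det\Pi(\lambda,z).
\]
Let $\rho(\lambda)$ be the resultant of $\Delta$ and $\partial_z\Delta$, regarded as polynomials in $z$ of formal degrees $2m$ and $2m-1$.

\emph{Step 1: a small perturbation.} Let $\Gamma=\operatorname{diag}(3,4,\ldots,m+2)$. Add $sI$ to $A_{\pm1}$, and add $s\Gamma$ to $A_0$ and to $B$. The product $\det A_1\det A_{-1}\,\rho(0)$ becomes a polynomial in $s$ of degree at most $m(4m+1)$. This polynomial is not identically zero. Indeed, as $s\to\infty$,
\[
s^{-m}\Delta(0,z)\to(-1)^m\prod_{n=3}^{m+2}(1+nz+z^2),
\]
and the limit has $2m$ distinct roots.

By trying $m(4m+1)+1$ values, we find a rational $s\ge0$ of size $O(L)$ at which the polynomial does not vanish and such that $(m+4)s\le2^{-3L-2}$. The perturbation of $A$ has norm at most $(m+4)s$. Hence \eqref{eq:H} and \eqref{eq:symb} remain true with the bound $2^{L+1}$, and the resolvent changes by at most $2^{-L-1}$.

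From now on $A$ denotes the perturbed matrix. So $\det A_{\pm1}\ne0$ and $\rho\not\equiv0$, and we have to achieve the error $2^{-L-1}$.

\emph{Step 2: exact formulas.} Apply Lemma \ref{lem:sub} to $p(y)=(1-\ii y)^{\deg\rho}\rho(\lambda_q(y))$ on $[0,1]$, omitting measure at most $2^{-L-1}$. Fix a retained interval $J$.

On $D_J$ we have $3/4\le|1-\ii y|\le9/4$ and $|\lambda_q(y)|\le3$. By \eqref{eq:flat}, $1/\rho(\lambda_q(y))$ is moderate there. Hence the $2m$ roots $z_\alpha(y)$ of $\Delta(\lambda_q(y),\cdot)$ are simple, and they are analytic functions on a neighborhood of $D_J$.

The leading and constant coefficients of $\Delta$ are $\pm\det A_1$ and $\pm\det A_{-1}$. By Cauchy's bound for the roots of a polynomial, $z_\alpha$ and $1/z_\alpha$ are moderate. Since
\[
\rho=\pm(\det A_1)^{4m-1}\prod_{\alpha\ne\beta}(z_\alpha-z_\beta),
\]
the reciprocals of the differences of the roots are moderate as well. So are the residues of $\Pi^{-1}$,
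\[
C_\alpha=\frac{\operatorname{adj}\Pi(\lambda_q,z_\alpha)}{\partial_z\Delta(\lambda_q,z_\alpha)}.
\]

For $|\lambda|\ge1$, \eqref{eq:symb} excludes roots on the unit circle. Letting $\lambda\to\infty$ shows that exactly $m$ roots lie inside it. We label them so that, on $J$, $|z_\alpha|<1$ for $\alpha\le m$ and $|z_\alpha|>1$ for $\alpha>m$. If $|z|=1$ and $-1\le\sigma\le1$, then $\|a(e^\sigma z)-a(z)\|\le2|\sigma|(\|A_1\|+\|A_{-1}\|)$. Thus \eqref{eq:symb} also gives $|\log|z_\alpha||\ge2^{-O(L)}$ on $J$.

We can therefore fix a moderate $\kappa\ge2^{L+1}$, which also bounds the norms of $A_{\pm1}$ and $E$, such that
\begin{equation}\label{eq:kappa}
\begin{split}
&|z_\alpha|^{\pm1}\le\kappa,\qquad |z_\alpha-z_\beta|\ge1/\kappa\ \ (\alpha\ne\beta),\qquad \|C_\alpha\|\le\kappa\qquad\hbox{on }D_J,\\
&|\log|z_\alpha||\ge2/\kappa\qquad\hbox{on }J.
\end{split}
\end{equation}

We have $g_n=\frac1{2\pi\ii}\oint_{|z|=1}z^{-n}\Pi^{-1}dz$, and $\Pi^{-1}=O(z^{-2})$ at infinity. The residue theorem gives, on $J$,
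\begin{equation}\label{eq:g}
g_{-n}=\sum_{\alpha\le m}z_\alpha^nC_\alpha,\qquad g_n=-\sum_{\beta>m}z_\beta^{-n}C_\beta,\qquad n\ge0.
\end{equation}
Substituting in \eqref{eq:col} and \eqref{eq:row}, we obtain for $i,j\ge1$
\begin{equation}\label{eq:exact}
R_{ij}=g_{j-i}-\sum_{\alpha\le m<\beta}z_\alpha^{i-1}z_\beta^{1-j}\,
C_\alpha(E-z_\alpha A_1)\big(I+XE-z_\beta^{-1}XA_{-1}\big)C_\beta .
\end{equation}

\emph{Step 3: approximation of the roots.} Let $\delta=\kappa^{-c_0}$, where the absolute constant $c_0$ will be chosen at the end. Let $f$ be one of the functions $\log z_\alpha$, $z_\alpha$, $1/z_\alpha$, or an entry of $C_\alpha$. Its Taylor coefficients at $c$ satisfy
\[
|f_n|\le\kappa|J|^{-n},\qquad n\ge1.
\]
For the logarithm this follows from $|f_n||J|^n\le2\max_{D_J}|\re f|\le2\log\kappa$. In the other cases it is Cauchy's estimate. Consequently, the Taylor polynomial of degree $d=\lceil\log_2(2\kappa/\delta)\rceil$ approximates $f$ within $\delta/2$ on $J$.

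To compute its coefficients, we use divided differences with a tiny step $h$. By the Hermite--Genocchi formula, if $1\le n\le d$ and $dh<|J|$, then
\[
\big|f[c,c+h,\ldots,c+nh]-f_n\big|\le\kappa|J|^{-n}\big((1-nh/|J|)^{-n-1}-1\big).
\]
Since $|J|^{-d}$ is moderate, a dyadic step with moderate $1/h$ makes this error smaller than $\delta/(4d+4)$. We also take $h$ so small that $|z_\alpha(c+nh)-z_\alpha(c)|<1/(4\kappa)$ for $n\le d$.

By \eqref{eq:kappa}, the roots at the nodes can then be matched with those at $c$ by proximity, and the branches of the logarithms are matched by taking the principal logarithm of $z_\alpha(c+nh)/z_\alpha(c)$. The last inequality in \eqref{eq:kappa} allows us to decide which roots lie inside the unit circle. Errors in the values of $f$ are amplified by at most the moderate factor $(2/h)^d$, so it suffices to find the roots with polynomially many digits.

We thus obtain in polynomial time a rational polynomial within $\delta$ of $f$ on $J$.

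\emph{Step 4: approximation of $X$.} The roots alone do not control $X$, which may have poles close to $J$. From Step 3 and \eqref{eq:g} we get matrix polynomials $\widetilde K,\widetilde H$ within $\kappa^{O(1)}\delta$ of $K,H$ on $J$. By \eqref{eq:KX} and $\|X\|\le\kappa$, the least singular value of $K$ is at least $\kappa^{-O(1)}$. For $c_0$ large the same is true of $\widetilde K$. Hence
\[
\widetilde X=(\widetilde K^*\widetilde K)^{-1}\widetilde K^*\widetilde H
\]
is defined on $J$, and
\[
\|\widetilde X-X\|=\|(\widetilde K^*\widetilde K)^{-1}\widetilde K^*(\widetilde H-\widetilde KX)\|\le\kappa^{O(1)}\delta .
\]

As $y$ is real, $\widetilde K^*$ is a polynomial in $y$. So $\widetilde X=Y/p_J$, where $p_J=\det(\widetilde K^*\widetilde K)\not\equiv0$ and the matrix polynomial $Y$ are computed exactly in polynomial time. Apply Lemma \ref{lem:sub} to $p_J$ on $J$, omitting measure at most $2^{-L-1}|J|$. On a retained subinterval with center $c'$, the function
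\[
\widetilde X\,\big(1-(1-p_J/p_J(c'))^d\big)
\]
is a polynomial, and it differs from $\widetilde X$ by at most $2^{-d}\|\widetilde X\|$. It therefore approximates $X$ within $\kappa^{O(1)}\delta$. These subintervals are the intervals of the statement. The total omitted measure is at most $2^{-L}$.

\emph{Step 5: conclusion.} Let $\phi_\alpha$, $\psi_\beta$, $U_\alpha$, $V_\beta$ be the computed approximations of $\log z_\alpha$, $-\log z_{m+\beta}$, $C_\alpha$, $-C_{m+\beta}$, respectively. Let $W_{\alpha\beta}$ be the coefficient of $z_\alpha^{i-1}z_{m+\beta}^{1-j}$ in \eqref{eq:exact}, with each factor replaced by its polynomial approximation.

By \eqref{eq:kappa}, the exact and the approximate exponents have real part at most $-1/\kappa$. For any two numbers $u,v$ with this property,
\[
|e^{nu}-e^{nv}|\le ne^{-n/\kappa}|u-v|\le\kappa|u-v|,\qquad n\ge0.
\]
So the error in \eqref{eq:g} and \eqref{eq:exact} is at most $\kappa^{O(1)}\delta$, uniformly in $i$ and $j$. The exponent $O(1)$ does not depend on $c_0$. A sufficiently large $c_0$ makes the error at most $2^{-L-1}$.
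\end{proof}

\section{Computing powers and exponentials}
Let $\Phi(\lambda)$ be analytic on $|\lambda|\ge1$, including infinity. The coefficient of $\lambda^{-k-1}$ in its expansion at infinity is
\begin{equation}\label{eq:cauchy}
\frac1{2\pi\ii}\oint_{|\lambda|=1}\lambda^k\Phi(\lambda)\,d\lambda
=\sum_{q=0}^3\ii^{q(k+1)}\int_0^1\Phi(\lambda_q(y))\,\frac{e^{2\ii(k+1)\arctan y}}{\pi(1+y^2)}\,dy .
\end{equation}
For $\Phi=R_{ij}$ this coefficient is $(A^k)_{ij}$.

On a dyadic interval $J$ of length at most $1/4$, the functions $\arctan y$ and $1/(\pi(1+y^2))$ are approximated to $n$ digits by their Taylor polynomials of degree $O(n)$, which we round to real rational coefficients. After this replacement, the weight in \eqref{eq:cauchy} is a wave sum with a single term. This leads to the following procedure.

\begin{algorithm}\label{alg}\rm
\\ {\sc Input:} The blocks of $A$, integers $i,j,k,L$, and a bound $M\ge\|A^h\|$ for $0\le h\le k$.
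\\ {\sc Output:} An approximation of $(A^k)_{ij}$ within $2^{-L}$.
\\ {\sc Computation:}
\begin{enumerate}
\item choose a rational $\gamma>0$ with $1/(4M)\le\gamma^k\le1/(2M)$;
\item apply Theorem \ref{th:rep} to $\gamma A$, with parameter $L'=c_1L$ for a large absolute constant $c_1$;
\item on each interval, multiply the wave sum in \eqref{eq:rep} by the weight in \eqref{eq:cauchy}, approximated within $2^{-L'}$;
\item integrate all the terms by Lemma \ref{lem:osc}, with total error at most $2^{-L'}$, and add them as in \eqref{eq:cauchy};
\item multiply the result by an approximation of $\gamma^{-k}$.
\end{enumerate}
\end{algorithm}

\medskip
We can now prove the main result.

\begin{theorem}\label{th:main}
Let $A$ be as in \eqref{eq:A}, with $m\le L$ and rational entries of size at most $L$. Let $1\le i,j\le2^L$.
\begin{enumerate}
\item[\rm(i)] Let $1\le k\le2^L$, and assume that the entries of $A^h$ have modulus at most $2^L$ for $0\le h\le k$. Then $(A^k)_{ij}$ can be computed within $2^{-L}$ in $L^{O(1)}$ bit operations.
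\item[\rm(ii)] Let $t>0$ be rational of size at most $L$, and assume that the entries of $\exp(sA)$ have modulus at most $2^L$ for $0\le s\le t$. Then $\exp(tA)_{ij}$ can be computed within $2^{-L}$ in $L^{O(1)}$ bit operations.
\end{enumerate}
The algorithms are deterministic. Under the respective assumptions, the same bound holds for the block $(i,j)$ of $T(a^k)$ and of $T(e^{ta})$, and hence of the two corrections.
\end{theorem}

\begin{proof}
(i) Each row and each column of $A^h$ has at most $(2h+1)m$ nonzero entries. So we may take $M=(2k+1)m2^L=2^{O(L)}$ in Algorithm \ref{alg}. A suitable $\gamma<1$ of size $O(L)$ is obtained by rounding $(3M)^{-1/k}$ with relative error at most $1/(10k)$. Since $\|(\gamma A)^k\|\le1/2$, we have
\[
\|(\lambda I-\gamma A)^{-1}\|\le\sum_{h\ge0}\|(\gamma A)^h\|\le2kM,\qquad|\lambda|\ge1.
\]
Thus Theorem \ref{th:rep} applies to $\gamma A$.

The omitted subset of the circle, the error in \eqref{eq:rep}, the approximation of the weight and the integration each contribute $O(kM2^{-L'})$ to the error in \eqref{eq:cauchy}. The last step multiplies this error by $\gamma^{-k}\le4M$. For $c_1$ large, the result is therefore correct within $2^{-L}$.

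There are polynomially many intervals, each carrying $m^2+m$ terms. All the polynomials have polynomial size, because $i,j,k$ occur only as factors in the exponents. This proves the bound on the cost.

(ii) Let $\Lambda\le2^{O(L)}$ be a positive integer with $\Lambda\ge t\|A\|$. For $0\le s\le t$, the Taylor polynomial of degree $6\Lambda$ of $\exp(sA)$ has error at most $1$ in norm. It is banded, with entries of modulus at most $2^L+1$. Hence
\[
\|\exp(sA)\|\le M:=(12\Lambda+1)m(2^L+1)+1 .
\]
Set $k=2^{L+2}M\Lambda^2$ and $\widehat A=I+tA/k$. The matrix $\widehat A$ has the form \eqref{eq:A}. Write $\widehat A=\exp(tA/k)(I+Z)$. Then $Z$ commutes with $A$, and the power series of $e^{-x}(1+x)-1$ gives $\|Z\|\le(\Lambda/k)^2$. For $0\le h\le k$ it follows that
\begin{equation}\label{eq:euler}
\|\widehat A^h-\exp(htA/k)\|\le M\big(e^{\Lambda^2/k}-1\big)\le2M\Lambda^2/k=2^{-L-1}.
\end{equation}
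Part (i), with parameter $O(L)$, now applies to $\widehat A^k$ and proves (ii).

Finally, $T(a^k)_{ij}=(A^k)_{i+k,j+k}$, since a product of $k$ blocks starting in block row $i+k$ cannot involve $B$. Applied to $\widehat A$, this gives the blocks of $T((I+ta/k)^k)$. They are within $2^{-L-1}$ of those of $T(e^{ta})$, as one sees from \eqref{eq:euler} with $h=k$ by moving to infinity along a block diagonal.
\end{proof}

\subsection{The Toeplitz case}
For scalar Toeplitz matrices, which are the main object of \cite{BM}, a shift removes the boundedness assumption.

\begin{corollary}\label{cor:toep}
Let $a(z)=\sum_{|n|\le L}a_nz^n$ be any scalar Laurent polynomial with rational coefficients of size at most $L$. Let $t>0$ be rational of size at most $L$, and let $1\le i,j\le2^L$ be scalar indices. In polynomial time one can compute rational numbers $\omega$ and $x$ such that
\[
|e^{t\omega}x-\exp(tT(a))_{ij}|\le2^{-L}\|\exp(tT(a))\| .
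\]
\end{corollary}

\begin{proof}
Let $\omega_0=\max_{|z|=1}\re a(z)$. The numerical range of $T(a)$ lies in $\re\lambda\le\omega_0$, and its spectrum contains the values of $a$ on the circle. Thus $\|\exp(sT(a))\|=e^{s\omega_0}$ for $s\ge0$.

By approximating the critical points of the trigonometric polynomial $\re a$, we compute a real $\omega$ with $\omega_0\le\omega\le\omega_0+1/t$. Partition $T(a)-\omega I$ into blocks of order $L$, and apply Theorem \ref{th:main} with error $2^{-L-2}$.
\end{proof}

\subsection{The stochastic case}
A QBD process is a Markov chain whose generator, or whose transition matrix, has the form \eqref{eq:A}. The block index is called the level, and the index inside a block is called the phase.

\begin{corollary}\label{cor:qbd}
Consider a QBD process in continuous or discrete time, with at most $L$ phases and with rational entries of size at most $L$. Let the initial level and $j$ be at most $2^L$, and let the time $t$ have size at most $L$. In polynomial time one can
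\begin{enumerate}
\item[\rm(i)] compute within $2^{-L}$ the probability of any given state of level $j$ at time $t$;
\item[\rm(ii)] compute within $2^{-L}$ the probability that the level at time $t$ is at most $j$;
\item[\rm(iii)] sample the state at time $t$, using random bits, with error at most $2^{-L}$ in total variation.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is Theorem \ref{th:main}, since probabilities are bounded by $1$.

For (ii), let $A$ be a generator and let $u$ be the indicator vector of the levels $1,\ldots,j$. The rows of $A$ sum to zero, so $Au$ vanishes outside the levels $j$ and $j+1$. Moreover,
\[
\exp(tA)u=u+\Big(\int_0^t\exp(sA)\,ds\Big)Au .
\]
The integral is the upper right block of $\exp\big(t\left[\begin{smallmatrix}A&I\\0&0\end{smallmatrix}\right]\big)$. After interleaving the indices, the matrix in brackets has the form \eqref{eq:A} with blocks of order $2m$. The entries of its exponential are bounded by $\max(1,t)$ up to time $t$, so Theorem \ref{th:main} applies. In discrete time we use $A^tu=u+\sum_{h<t}A^h(A-I)u$ and the powers of $\left[\begin{smallmatrix}A&I\\0&I\end{smallmatrix}\right]$.

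For (iii), the expected number of jumps up to time $t$ is at most $2^{O(L)}$. By Markov's inequality, the state at time $t$ lies among the first $S=2^{O(L)}$ states, except with probability $2^{-L-1}$. By (i) and (ii), we can evaluate the distribution function on these states within $\eta=2^{-L-4}/S$. Generate a uniform random number to accuracy $\eta$, and locate it by bisection. The outcome agrees with exact inversion unless the number falls within $2\eta$ of one of the $S$ values of the distribution function. This has probability at most $4\eta S=2^{-L-2}$.
\end{proof}

\section{The finite case}
Let $A^{(N)}$ be the block tridiagonal matrix with $N\ge2$ block rows which agrees with $T(a)$, except that its first and last diagonal blocks are $B$ and $B'$. Put $E'=B'-A_0$. This matrix has two semi-infinite extensions. The first is the matrix $A$ of \eqref{eq:A}. The second is the matrix $A'$, indexed by the integers at most $N$, whose last diagonal block is $B'$. Reversing the order of the indices brings $A'$ to the form \eqref{eq:A}.

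In \cite{BM}, finite matrices are treated when the corrections in the two corners do not meet. The next theorem allows them to interact. The integer $r$ bounds the number of times that a signal can cross the matrix in $k$ steps, up to a constant factor.

\begin{theorem}\label{th:fin}
Let $N\le2^L$, and assume that both $A$ and $A'$ satisfy the hypotheses of Theorem {\rm\ref{th:main}(i)}. Set $r=\lceil k/N\rceil$. Then any block of $(A^{(N)})^k$ can be computed within $2^{-L}$ in $(2m)^{O(r)}L^{O(1)}$ bit operations.
\end{theorem}

\begin{proof}
Scale all three matrices by the factor $\gamma$ of Algorithm \ref{alg}. The resolvents $R$ of $A$ and $R'$ of $A'$ are then bounded by $2^{O(L)}$ for $|\lambda|\ge1$, and the required accuracy is $2^{-O(L)}$.

For large $|\lambda|$, let $x$ be the $j$th block column of $(\lambda I-A^{(N)})^{-1}$, extended by zero. Apply $\lambda I-A$ and $\lambda I-A'$ to $x$, as in Lemma \ref{lem:id}. We get
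\[
x_i=R_{ij}+S_ix_N,\qquad x_N=R'_{Nj}+S'x_1,
\]
where
\[
S_i=R_{iN}E'-R_{i,N+1}A_{-1},\qquad S'=R'_{N1}E-R'_{N0}A_1 .
\]
The matrices $A$ and $A'$ are block tridiagonal, so $S_1$ and $S'$ are $O(\lambda^{-N})$ at infinity. Iterating the two equations gives $x_i=\Phi(\lambda)+O(\lambda^{-2rN-2})$, with
\[
\Phi=R_{ij}+S_i\sum_{n=0}^{r-1}(S'S_1)^n\big(R'_{Nj}+S'R_{1j}\big).
\]
Since $2rN+2>k+1$, the required block is the coefficient of $\lambda^{-k-1}$ in $\Phi$. The function $\Phi$ is analytic on $|\lambda|\ge1$, so this coefficient is given by \eqref{eq:cauchy}.

Now $\Phi$ is a sum of $2r+1$ products of at most $2r+1$ factors, each bounded by $2^{O(L)}$. Apply Theorem \ref{th:rep} to $A$ and to $A'$ with parameter $O(rL)$, and intersect the two families of intervals. On each of the resulting $(rL)^{O(1)}$ intervals, every factor is approximated by a wave sum with at most $4m^2$ terms. Expanding the products gives at most $(2r+1)(4m^2)^{2r+1}$ terms of size $(rL)^{O(1)}$. We integrate them by Lemma \ref{lem:osc}.
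\end{proof}

If $A^{(N)}$ is stochastic and $N\ge3$, then $A$ and $A'$ are stochastic, and the boundedness assumption holds automatically. Even in this case, the factor $(2m)^{O(r)}$ cannot be replaced by a polynomial in $m$ and $r$, unless every problem in \#P can be solved in polynomial time. The proof encodes a knapsack instance in the crossing times. Related encodings are known for Markov chains with costs \cite{HK}.

\begin{theorem}\label{th:hard}
Consider stochastic matrices $A^{(N)}$ with $m\le L$, $N\le2^L$ and rational entries of size at most $L$, where $L$ is given in unary. Computing an entry of $(A^{(N)})^k$ within $2^{-L}$ is \#P-hard under polynomial-time Turing reductions, even if $k\le mN$. The same holds for $\exp(k(A^{(N)}-I))$.
\end{theorem}

\begin{proof}
Let $w_1,\ldots,w_n$ be positive integers with sum $\Sigma$, and let $0\le W<\Sigma$ be an integer. It is \#P-hard to compute the number $\mathcal K$ of vectors $b\in\{0,1\}^n$ with $\sum_sb_sw_s\le W$; see, e.g., \cite{DF}.

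We use the $2n$ phases $(s,b_s)$, where $1\le s\le n$ and $b_s\in\{0,1\}$, and one more phase in which every state is absorbing. Thus $m=2n+1$. Set $\mu_{s,b_s}=1+b_sw_s/\Sigma\in[1,2]$.

In phase $(s,b_s)$ the chain attempts a move with probability $1/\mu_{s,b_s}$, and otherwise it stays where it is. The move is one level up if $s$ is odd, and one level down if $s$ is even. If the move would leave $\{1,\ldots,N\}$, the chain keeps its level and changes phase instead. For $s<n$ the new phase is $(s+1,0)$ or $(s+1,1)$, with equal probabilities. For $s=n$ it is the absorbing phase. The transition matrix has the form $A^{(N)}$.

Start at level $1$ in phase $(1,b_1)$, with $b_1$ uniformly distributed. Then $b$ is uniform on $\{0,1\}^n$, and exactly $N$ attempts are made for each $s$. Given $b$, the absorption time $\tau$ is a sum of $nN$ independent geometric variables, so that
\[
\mathbb E(\tau\mid b)=N\Big(n+\frac1\Sigma\sum_sb_sw_s\Big),\qquad \operatorname{Var}(\tau\mid b)\le4nN .
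\]
Choose the integers
\[
N=2^{n+6}n\Sigma^2,\qquad k=N\Big(n+\frac{W+1/2}{\Sigma}\Big)\le mN .
\]
The conditional mean differs from $k$ by at least $N/(2\Sigma)$. It is smaller than $k$ exactly when $b$ is counted by $\mathcal K$. Chebyshev's inequality gives
\[
\big|\mathbb P(\tau\le k)-2^{-n}\mathcal K\big|\le16n\Sigma^2/N=2^{-n-2}.
\]

Absorption takes place in a single known state. Hence $\mathbb P(\tau\le k)$ is the average of two entries of $(A^{(N)})^k$, and approximations of them within $2^{-n-3}$ determine $\mathcal K$. All the data have size polynomial in the length of the knapsack instance.

For the generator $A^{(N)}-I$, the geometric variables become exponential variables with the same means and with variances at most $4$. The rest of the proof is unchanged.
\end{proof}

The same construction applies to random walks in the quarter plane with finitely many phases. Replace the two moves by the steps $(1,-1)$ and $(-1,1)$, and change phase when a step would leave the quadrant. Each antidiagonal is then invariant and carries a copy of the chain above. Hence the analogue of Theorem \ref{th:main} for such two-level matrices is \#P-hard, when the number of phases is part of the input.

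\section{Final remarks}
Theorem \ref{th:main} extends by truncation to QT matrices with infinitely many nonzero coefficients. Suppose that $\|\exp(sA)\|\le M$ for $0\le s\le t$, and that $\|A-\widetilde A\|\le\epsilon/(2tM^2)$ with $\epsilon\le1$. Duhamel's formula and Gronwall's inequality give $\|\exp(s\widetilde A)-\exp(sA)\|\le\epsilon$ for $0\le s\le t$. If the coefficients of the symbol and the entries of the correction decay exponentially at a fixed rate, then $\widetilde A$ can be taken of the form \eqref{eq:A} with $m=O(\log(2+tM/\epsilon))$. Under the weaker summability conditions of \cite{BM}, the cost is polynomial in the required truncation size.

Our results are statements about complexity. We have not tried to optimize the exponent in $L^{O(1)}$, and the algorithm has not been implemented. When the bandwidth of $e^{ta}$ and the rank of the correction are small, we expect the methods of \cite{BM,BMR} to be faster. The errors are absolute, or relative to a norm, so very small entries are not obtained with relative accuracy.

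\subsection{Conclusions}
The entries of powers and exponentials of a banded semi-infinite QT matrix can be computed in time polynomial in the length of the input, in the number of digits required, and in the logarithm of a bound on their growth. This holds whatever the rank of the correction may be. With two boundaries the cost remains polynomial for a bounded number of crossings, and the general problem is \#P-hard.

Two cases are not decided by these results. The first is that of finite matrices with a fixed block size and exponentially large $k/N$. The second is that of random walks in the quarter plane without phases, which include the tandem Jackson queue.

\end{document}
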